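\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\corner}{\operatorname{corner}}
\newcommand{\Var}{\operatorname{Var}}

\title{Corner Cuts from Feasible Bases Need Not Converge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent Consider a rational polytope with one binary variable and any number of continuous variables. The corner polyhedra of all its bases intersect in the mixed-integer hull. We study the closure that uses only the feasible bases. In each round it adds every cut that is valid for a corner polyhedron at some vertex, including every Gomory mixed-integer cut from a feasible tableau. We construct rational polytopes of dimension $490$, with a single binary variable, on which the iterates of this closure do not converge to the mixed-integer hull, even in the limit. The limit is not a polyhedron. Infinitely many rounds close an arbitrarily small fraction of the integrality gap, while one cut from an infeasible basis closes all of it. The closure satisfies one of the two inclusions in the hereditary property studied by Cornu\'ejols and Patil, so this inclusion guarantees neither finite rank nor convergence.
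\end{abstract}

\section{Introduction}\label{sec:intro}

Many general-purpose cutting planes are read from a simplex tableau. Gomory's mixed-integer cuts, intersection cuts and multi-row cuts are all valid inequalities for the corner polyhedron of a basis (\cite{gomory1969}). A cutting-plane algorithm ordinarily meets only \emph{feasible} bases, since it works at vertices of the current relaxation. The theorems that identify tableau cuts with split cuts or lift-and-project cuts use infeasible bases as well.

\cite{cornuejols2026} showed that this distinction affects the structure of a closure. They call a closure $P \mapsto P'$ \emph{hereditary} if $F' = P' \cap F$ for all faces $F$ of $P$, an identity that drives the classical inductive proofs of finite rank. For pure integer programs, they prove that Dantzig cuts give a hereditary closure when all bases are allowed. With feasible bases alone, only the inclusion $P' \cap F \subseteq F'$ survives. This leads us to ask whether the restriction to feasible bases destroys only a method of proof, or also the conclusions it is used to reach.

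We ask this for the strongest closure of its kind,
\begin{align}
    \CC(P) := P \cap \bigcap_{B \text{ feasible basis}} \corner(B). \label{eq:closure}
\end{align}
For pure integer programs $\CC$ has finite rank, because each Chv\'atal cut is valid for the corner polyhedron of a basis that maximizes its left-hand side. We show that for mixed 0-1 programs it can fail even to converge, and that one binary variable is enough.

\subsection{Literature Review}\label{subsec:literature}

\cite{cornuejols2001} distinguish closures from all bases and from feasible bases, and compare their strength after one round. \cite{balas2003} showed that lift-and-project cuts correspond to the intersection cuts of \cite{balas1971} from possibly infeasible bases, and \cite{andersen2005} proved the analogous statement for split cuts. Together with sequential convexification (see \cite{balas1993}), this shows that cuts from all bases reach the hull of a mixed 0-1 polytope with $k$ binary variables in $k$ rounds.

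With general integer variables, the split closure can have infinite rank (\cite{cook1990}). Its iterates on a rational polyhedron nevertheless converge to the mixed-integer hull (\cite{owen2001}, \cite{delpia2012}). \cite{averkov2011} extended this convergence theorem to closures defined by more general families of convex sets. These closures are monotone under inclusion. The closure $\CC$ is not, since a new inequality can make a useful basis infeasible.

The mixed-integer algorithm of \cite{gomory1960} uses optimal bases and is finite when the objective is integer-valued. Recent variants under this assumption are given by \cite{lee2026}. Failures of convergence are known for the weak cuts of Dantzig (\cite{gomory1963}), and for algorithms in nonconvex programming that cut off one selected vertex at a time (see \cite{sen1985}). We know of no earlier example in which convergence fails although the full corner polyhedron of every feasible basis is imposed in every round.

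\subsection{Our Contributions and Outline}\label{subsec:contributions}

Write $P_I$ for the mixed-integer hull of $P$ and $\CC^k$ for the $k$-th iterate of $\CC$.

\begin{theorem}\label{thm:main}
There are a nonempty rational polytope $Y \subseteq \R^{488}$ and a concave function $h$ on $[0,1]$, positive on $(0,1)$ and strictly concave near $\frac12$, with the following property. For every $\zeta \in (0,1)$ there is a rational polytope $P \subseteq [0,1] \times Y \times \R$ in variables $(x,y,z)$, of which only $x$ is required to be integer, such that
\begin{enumerate}[label=(\alph*)]
    \item $P_I = [0,1] \times Y \times [-1,0]$, and $P_I$ is obtained from $P$ by adding one Gomory mixed-integer cut from an infeasible basis;
    \item $\bigcap_{k \geq 0} \CC^k(P) = \{(x,y,z) : 0 \leq x \leq 1,\ y \in Y,\ -1 \leq z \leq h(x)\}$;
    \item $\max_{\CC^k(P)} z \geq (1-\zeta) \max_P z > 0$ for all $k$.
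\end{enumerate}
\end{theorem}

With one integer variable, a corner polyhedron is described by the inequalities of its basis and one Gomory mixed-integer cut (Lemma~\ref{lemma:cut}). Theorem~\ref{thm:main} therefore applies to the closure of Gomory mixed-integer cuts from feasible bases, and it remains true if any further corner cuts from feasible bases are added in each round.

The proof computes every iterate exactly. The polytope lies below a fine polygonal approximation of a parabola. Each round lowers the parabola by an amount proportional to the mesh size, but it also halves the mesh size, so the total progress is a convergent geometric series. The picture is borrowed from corner-cutting subdivision of curves (\cite{chaikin1974}). The work lies in finding one fixed polytope $Y$ that makes the closure perform this subdivision at every scale.

Section~\ref{sec:closure} describes the cuts and shows that $\CC$ satisfies one half of the hereditary property. Section~\ref{sec:scheme} constructs $Y$, and Section~\ref{sec:counterexample} proves Theorem~\ref{thm:main}.

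\subsection{Notation}\label{subsec:notation}

Let $P \subseteq \R^n$ be a polytope given by inequalities $s_i \geq 0$, where the slacks $s_i$ are rational affine functions. The first coordinate $x$ is the only integer variable, and $0 \leq x \leq 1$ on $P$. We identify a \emph{basis} $B$ with its nonbasic slacks, that is, with $n$ inequalities whose linear parts are independent. They define a cone $P(B)$, and $B$ is \emph{feasible} if the apex of this cone lies in $P$. Let $\corner(B) := \conv(P(B) \cap \{x \in \Z\})$. We write $\bar x$ for the value of $x$ at the apex. If $\bar x \in \Z$, then $\corner(B) = P(B)$.

\section{The Corner Closure from Feasible Bases}\label{sec:closure}

We first put the Gomory mixed-integer cut in a form that treats the two values of $x$ separately.

\begin{lemma}\label{lemma:cut}
Let $B$ be a basis with $0 < \bar x < 1$. Up to a common positive factor, there is a unique pair $V^0, V^1$ of nonnegative combinations of disjoint sets of slacks in $B$ such that $V^0 - V^1$ is a positive multiple of $x - \bar x$. The Gomory mixed-integer cut of $B$ is $\Gamma \geq 0$, where $\Gamma$ is the affine function equal to $V^0$ on $\{x=0\}$ and to $V^1$ on $\{x=1\}$. Moreover,
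\[
    \corner(B) = \conv\bigl(P(B) \setminus \{0<x<1\}\bigr) = P(B) \cap \{\Gamma \geq 0\}.
\]
\end{lemma}

\begin{proof}
The tableau row $x = \bar x - \sum_{i \in B} \bar a_i s_i$ is unique. Sorting its terms by sign gives $x - \bar x = V^0 - V^1$. The cut is $V^1/\bar x + V^0/(1-\bar x) \geq 1$. After multiplication by $\bar x(1-\bar x)$, it reads $\Gamma \geq 0$ with
\[
    \Gamma = V^0 - (1-\bar x)x = V^1 - \bar x(1-x).
\]
Thus $\Gamma \geq 0$ at the points of $P(B)$ with $x \leq 0$ or $x \geq 1$, and each of the three sets is contained in the next. The vertices of $P(B) \cap \{\Gamma \geq 0\}$ lie on the extreme rays of $P(B)$ and have $x \in \{0,1\}$. Its recession cone is rational. Hence it is contained in $\corner(B)$.
\end{proof}

Let $R(K) := \conv(K \setminus \{0<x<1\})$. We use the following result of \cite{andersen2005}: if $Q$ is a pointed rational polyhedron, then $R(Q)$ is the intersection of the sets $R(Q(B))$ over all bases $B$ of $Q$. In particular, the corner polyhedra of all bases of $P$ intersect in $P_I$.

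\begin{proposition}\label{prop:half}
The set $\CC(P)$ does not depend on the inequalities used to describe $P$. For each face $F$ of $P$, we have $\CC(P) \cap F \subseteq \CC(F)$.
\end{proposition}

\begin{proof}
For a vertex $v$, let $K_v(P)$ be the cone defined by the inequalities tight at $v$. It depends only on $P$ and $v$, and its bases are the feasible bases with apex $v$. By Lemma~\ref{lemma:cut} and the result just quoted, $\CC(P) = P \cap \bigcap_v R(K_v(P))$. If $v \in F$, then $K_v(F)$ is a face of $K_v(P)$. Since $R$ is hereditary (\cite{cornuejols2026}, Theorem~1), $R(K_v(F)) = R(K_v(P)) \cap K_v(F)$. The inclusion follows.
\end{proof}

\section{A Polytope That Drives a Subdivision Scheme}\label{sec:scheme}

We start with an informal description. The lines
\[
    z = (1-x)t^2 + x(\lambda-t)^2 = (t-\lambda x)^2 + \lambda^2 x(1-x)
\]
are the tangents of a parabola. Suppose $z$ is bounded above by these lines, for $t$ in a grid of step $\delta$. Adding a function of $y$ of order $\delta^2$ to each line is enough to decide which nearby lines meet at a vertex. By Lemma~\ref{lemma:cut}, a cut inherits its values at $x=0$ from one average of these lines and its values at $x=1$ from another. Its depth, which is of order $\delta$, is governed by the distance between the two averages. We arrange that the largest distance is $\frac52$ grid steps, and that it is attained at every half step. The resulting cuts are perturbed tangents of a lower parabola, on a grid of step $\delta/2$. The inequalities of $Y$ supply the perturbations needed in the next round.

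\subsection{Blocks and Rules}\label{subsec:rules}

Throughout, $N \geq 29$ is an integer with $N \equiv 5 \pmod{12}$. Then $N' := 2N-5$ has the same properties. We define a finite set $\UU_N$ of \emph{nodes}, which will index the lines. Each node $u$ has a \emph{position} $j(u) \in \{0,\ldots,N\}$.

The nodes are partitioned into \emph{blocks} $0,\ldots,N-3$. Block $j$ consists of six \emph{left} nodes at position $j$, one \emph{inner} node at each of the positions $j+1$ and $j+2$, and six \emph{right} nodes at position $j+3$. There are two exceptions. The first block has one left node and eight right nodes, and the last block has eight left nodes and one right node. The unique nodes at positions $0$ and $N$ are the \emph{anchors}.

The first three and the last three blocks each have a \emph{kind} of their own. The kind of any other block $j$ is the residue of $j$ modulo $12$. The \emph{type} of a node consists of the kind of its block and its place in the block. The set of types does not depend on $N$. A kind determines the block index modulo $12$, and a type determines the position modulo $12$. Apart from the anchors, there are $16 \cdot 14 + 2 \cdot 10 = 244$ types. A \emph{pattern} is a vector $p \in \R^{244}$ indexed by these types. We write $p_u$ for its entry at the type of $u$, and set $p_u := 0$ if $u$ is an anchor.

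The \emph{children} of block $j$ of $\UU_N$ are the nodes of $\UU_{N'}$ at positions $2j$ and $2j+1$. Every node of $\UU_{N'}$ is a child of exactly one block. The types of the children of a block are distinct, and they depend only on the kind of the block. The first and last blocks have $8$ children, and every other block has at most $32$. We can therefore assign distinct pairs (left node, right node) of a block to its children. We do this in the same way for all blocks of the same kind.

A child $w$ of block $j$ now has four \emph{parents} $u_0,u_1,u_2,u_3$, at positions $j,\ldots,j+3$, namely its assigned pair and the two inner nodes. The types of $(u_0,\ldots,u_3;w)$ form a \emph{rule}, and these nodes are an \emph{instance} of the rule. There are finitely many rules. A rule is \emph{even} or \emph{odd} according to the parity of $j(w)$. It carries two probability vectors on the parents:
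\[
\begin{array}{lll}
    \text{even rule:} & \mu = (1,0,0,0), & \nu = (0,0,\tfrac12,\tfrac12), \\[3pt]
    \text{odd rule:} & \mu = (\tfrac12,\tfrac12,0,0), & \nu = (0,0,0,1).
\end{array}
\]
The parent used by neither vector is the \emph{guard}. The mean positions under $\mu$ and $\nu$ are $j(w)/2$ and $(j(w)+5)/2$. We write $\Var\mu$ for the variance of the position under $\mu$, and $\mu p := \sum_u \mu_u p_u$. The reflection $j \mapsto N-j$ exchanges even and odd rules.

Given a pattern $p$, the \emph{height} of $u$ is $f_u := j(u)^2 + p_u$. A \emph{bend} is a second difference $f_u - 2f_{u'} + f_{u''}$ for nodes at three consecutive positions. A \emph{long pair} consists of any two nodes $u,v$ at positions $j$ and $j+3$. Its \emph{excesses} are
\[
    e_1 := f_{u_1} - \tfrac13(2f_u + f_v), \qquad e_2 := f_{u_2} - \tfrac13(f_u + 2f_v),
\]
where $u_1,u_2$ are the inner nodes of block $j$. If $D_1,D_2$ are the bends along $u,u_1,u_2,v$, then $e_1 = -\frac13(2D_1+D_2)$ and $e_2 = -\frac13(D_1+2D_2)$. As $N$ varies, bends and excesses give only finitely many affine functions of $p$.

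\subsection{A Site for Each Rule}\label{subsec:sites}

Let $y = (p,q) \in \R^{488}$ be a pair of patterns. In any given round, one of them perturbs the current lines and the other perturbs the cuts. For each rule $\gamma$ we choose patterns $p^\gamma,q^\gamma$, and call $y^\gamma := (p^\gamma,q^\gamma)$ and $\bar y^\gamma := (q^\gamma,p^\gamma)$ \emph{sites}. We then define
\begin{align}
    r^0_\gamma(y) := \tfrac14 q_w - \mu p - c^0_\gamma, \qquad r^1_\gamma(y) := \tfrac14 q_w - \nu p - c^1_\gamma, \label{eq:r}
\end{align}
with constants $c^0_\gamma,c^1_\gamma$ chosen so that both functions vanish at $y^\gamma$. One of the two is identically zero if $w$ is an anchor, and neither is otherwise.

\begin{lemma}\label{lemma:sites}
Let $\theta := 1/1000$. There are rational patterns $p^\gamma,q^\gamma$ such that the following hold for every rule $\gamma$ and every $N$.
\begin{enumerate}[label=(\alph*)]
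    \item At $p^\gamma$ and $q^\gamma$, every bend exceeds $-\frac18$. The three bends along any five nodes at consecutive positions have sum greater than $\frac12$.
    \item At $p^\gamma$, the pair $(u_0,u_3)$ of any instance of $\gamma$ has excesses zero. With this exception, all excesses are negative at $p^\gamma$ and at $q^\gamma$.
    \item Take an instance of $\gamma$ in block $j$, and the heights given by $p^\gamma$. For every node $u$ other than its parents, the point $(j(u),f_u)$ lies above the line through the parents by at least $\theta\bigl(1+\operatorname{dist}(j(u),[j,j+3])\bigr)$.
    \item $c^0_\gamma = \Var\mu$ unless $\gamma$ belongs to the last block, and $c^1_\gamma = \Var\nu$ unless $\gamma$ belongs to the first block.
    \item Each of $r^0_\gamma,r^1_\gamma$ that is not identically zero is positive at all sites other than $y^\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
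We first assign to $\gamma$ two \emph{shapes} $S$ and $T$. These are functions of the position that vanish at the anchors and define patterns by $p_u = S(j(u))$ and $q_u = T(j(u))$. The formulas apply to every value of $N$, and the resulting patterns do not depend on it. Let $j$ be the block, and $i^*$ the position of the child, in an instance of $\gamma$.

Suppose $\gamma$ belongs to neither the first nor the last block. Let $s$ be the $12$-periodic function with $(s(0),\ldots,s(3)) = (0,\frac32,1,-\frac32)$ if $\gamma$ is even, with these four values reversed if $\gamma$ is odd, and with $s = -\frac12$ on the other residues. Let $t$ be the $12$-periodic function with $t(l) = l(12-l)/2$ for $0 \leq l \leq 12$. Set
\[
    S(l) := -1000 + s(l-j) \quad (1 \leq l \leq N-1), \qquad T(l) := -4000 + t(l-i^*) \quad (2 \leq l \leq N-2).
\]
If $\gamma$ belongs to the first block, let $(K,M) := (100,-384)$ when the child is the anchor, and $(K,M) := (101,-408)$ otherwise. Set
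\[
    S(l) := -Kl - l^2 \ \ (l \leq 3), \qquad S(l) := S(3) \ \ (3 \leq l \leq N-1), \qquad T(l) := M \ \ (2 \leq l \leq N-2).
\]
For the last block, use the reflections of these shapes. In all cases, set $T(1) := \frac12T(2)+1$ and $T(N-1) := \frac12T(N-2)+1$.

We now perturb the shapes, leaving the anchors at zero. To obtain $p^\gamma$, add to $S$
\begin{itemize}
    \item in blocks of the kind of $\gamma$: $0$ on the four parents, and $\theta$ on the other nodes;
    \item in blocks of another kind whose index is congruent to $j$ modulo $6$: $-2\theta$ on the inner nodes, and $-\theta$ on the other nodes;
    \item $\theta$ on all remaining nodes.
\end{itemize}
To obtain $q^\gamma$, add $5\theta$ to $T$ on all types except that of the child of $\gamma$.

\emph{Parts (a)--(c).} The bend of $S$ at position $l$ is $2 + S(l-1) - 2S(l) + S(l+1)$, and likewise for $T$. Substitution shows that each such bend is either $0$ or at least $1$. For $T$, it is zero only at positions $1$ and $N-1$. For $S$, it is zero at the inner positions of the blocks of the kind of $\gamma$, and all its zeros are congruent to $j+1$ or $j+2$ modulo $12$. The perturbation changes a bend by at most $10\theta$, which proves (a).

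It also shows that the excesses of a long pair are negative unless both inner bends of the shape vanish. This can happen only for $S$, at a block with index congruent to $j$ modulo $12$. All other blocks that share a position with such a block are raised by $\theta$. If the block is of the kind of $\gamma$, its inner nodes are unperturbed, no end of a long pair is lowered, and some end is raised unless the pair is $(u_0,u_3)$. If the block is of another kind, its inner nodes are lowered by $2\theta$ and the ends by at most $\theta$. This proves (b).

The sequence $l^2 + S(l)$ is convex and is affine on $[j,j+3]$. Its bends at $j$ and $j+3$, where defined, are at least $1$. Every node in this interval other than the parents is raised by $\theta$, and no node is lowered by more than $2\theta$. This proves (c).

\emph{Part (d).} For a shape $U$ and $0 \leq i \leq 2N$, define
\[
    \hat U(i) := \begin{cases} 4U(i/2) & \text{if $i$ is even,} \\ 2U(\frac{i-1}{2}) + 2U(\frac{i+1}{2}) + 1 & \text{if $i$ is odd.} \end{cases}
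\]
Let $(p,q)$ be given by shapes $(U,W)$, where $U$ is read on $\{0,\ldots,N\}$ and $W$ on $\{0,\ldots,N'\}$. For any instance of any rule with child $w$ at position $i$,
\begin{align}
    q_w - 4\mu p - 4\Var\mu = W(i) - \hat U(i), \qquad q_w - 4\nu p - 4\Var\nu = W(i) - \hat U(i+5). \label{eq:hat}
\end{align}
We claim that the shapes of $\gamma$ satisfy
\begin{align}
    T(i) \geq \hat S(i) \quad (0 \leq i \leq N'-2), \qquad T(i) \geq \hat S(i+5) \quad (2 \leq i \leq N'), \label{eq:forward}
\end{align}
with equality at $i = i^*$ whenever $i^*$ is in the stated range. The cases $i=0$ and $i=N'$ read $0 \geq 0$. Since $\hat S(1) = \frac12\hat S(2)+1$, the case $i=1$ follows from $i=2$, and similarly at the other end. Let $2 \leq i \leq N'-2$.

If $\gamma$ belongs to neither end block, then on $\{2,\ldots,2N-2\}$ the function $\hat S + 4000$ takes the values $0,4,6,6,4,0$ at $i^*,\ldots,i^*+5$ modulo $24$, and is nonpositive elsewhere. The claim follows because $t(0)=0$, $t(\pm1)=\frac{11}{2}$, and $t \geq 10$ on the other residues. If $\gamma$ belongs to the first block, then $\hat S \leq \hat S(2) = -4K-4 \leq M$ on that range. For $K=101$ the last inequality is an equality, so $T(1) = \hat S(1)$. The last block is symmetric. This proves the claim. The parents and the child of $\gamma$ are unperturbed at $y^\gamma$, so (d) follows from \eqref{eq:hat}.

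\emph{Part (e).} Fix a rule $\beta$, and let $r \in \{r^0_\beta,r^1_\beta\}$ be not identically zero. We first evaluate $r$ at the unperturbed pairs $(S,T)$ and $(T,S)$ of a rule $\gamma$, and show that
\begin{align}
    r(T,S) \geq 1, \qquad r(S,T) \geq 0, \qquad r(S,T) \geq 1 \ \text{ if $\beta \neq \gamma$ and the child of $\beta$ is an anchor.} \label{eq:unperturbed}
\end{align}

Suppose the constant of $r$ is given by (d). Then the child of $\beta$ is not an anchor, and $r(S,T) \geq 0$ by \eqref{eq:hat} and \eqref{eq:forward}. For the three sorts of shapes defined above, $S$ is at least $-1002$, $-309$ and $-312$, respectively. On $\{1,\ldots,2N-1\}$, the function $\hat T$ is at most $-3979$, $-381$ and $-405$, respectively. Hence $r(T,S) \geq 1$.

Otherwise, by reflection, we may assume that $r = r^1_\beta$ and that $\beta$ belongs to the first block, with child at position $i \in \{0,1\}$. By \eqref{eq:hat}, $4r(U,W)$ equals $m_i := W(i) - \hat U(i+5)$ minus the value of $m_i$ at the shapes of $\beta$. Explicitly, $m_0 = -2U(2)-2U(3)-1$ and $m_1 = W(1) - 4U(3)$. The following values give \eqref{eq:unperturbed}.
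\begin{center}
\begin{tabular}{lrr}
\toprule
$(U,W)$ & $m_0$ & $m_1$ \\
\midrule
$(S,T)$, first block, child at position $0$ & $1025$ & $1045$ \\
$(S,T)$, first block, child at position $1$ & $1035$ & $1045$ \\
$(S,T)$, last block & $\geq 1235$ & $1045$ \\
any other $(S,T)$, and any $(T,S)$ & $\geq 1535$ & $\geq 1224$ \\
\bottomrule
\end{tabular}
\end{center}

The perturbation changes $r$ by less than $1$. So it remains to consider the site $y^\gamma$, where $\gamma \neq \beta$ and the child of $\beta$ is not an anchor. If the children of $\beta$ and $\gamma$ have different types, the perturbation increases $r$ by at least $\frac54\theta - \theta > 0$. Suppose they have the same type. Then the blocks of $\beta$ and $\gamma$ are of different kinds, and their indices are congruent modulo $6$. Neither is an end block, because the types of the children of an end block occur only once. All parents of $\beta$ are therefore lowered, and $r$ increases by at least $\theta$.
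\end{proof}

\subsection{The Polytope \texorpdfstring{$Y$}{Y}}\label{subsec:Y}

We give $Y$ an edge close to each site. Let $d := 488$, and fix a rule $\gamma$. We describe the even case, the odd case being its reflection. Let $e_1,e_2$ be the excesses of $(u_0,u_3)$, viewed as functions of $y = (p,q)$ through $p$.

Let $\chi := 1$ if $u_3$ is an anchor, and $\chi := 0$ otherwise. Define $G \in \R^d$ to have $p$-entries $(\chi,\chi-1,\chi+1,\chi-1)$ on $(u_0,\ldots,u_3)$, $q$-entry $4\chi$ on $w$, and zeros elsewhere. This assigns the value zero to any anchor involved. Along $G$, the functions $r^0_\gamma$ and $r^1_\gamma$ are constant, while $e_1$ and $e_2$ have slopes $-\frac23$ and $\frac53$. Hence
\[
    r^0_\gamma, \qquad r^1_\gamma, \qquad \sigma := -5e_1 - 2e_2
\]
all vanish on the line $y^\gamma + \R G$. Omit $r^0_\gamma$ if it is identically zero. The remaining functions are linearly independent, since only $\sigma$ involves the guard $u_1$, and $r^0_\gamma$ does not involve $u_2$. They are positive at all other sites, by Lemma~\ref{lemma:sites}(b) and (e).

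The affine functions that vanish on this line form a space of dimension $d-1$. Those that are positive at all other sites form an open subset of it. Within this subset, extend our functions to a rational basis $\psi_1,\ldots,\psi_{d-2},\sigma$ of the space. Let $\psi_{d-1}$ be $\sigma$ minus a small positive rational multiple of $\psi_1 + \cdots + \psi_{d-2}$. Then $\psi_1,\ldots,\psi_{d-1}$ is again a basis, each $\psi_i$ is positive at all other sites, and $\sigma$ is a combination of the $\psi_i$ with strictly positive coefficients.

We next raise the guard slightly. Let $E$ be the unit vector of the coordinate $p_{u_1}$. For a small rational $\eta > 0$, to be fixed below, set
\[
    \varphi^\gamma_i(y) := \psi_i(y - \eta E), \qquad i = 1,\ldots,d-1.
\]
These functions vanish simultaneously exactly on the line $y^\gamma + \eta E + \R G$. They still include the nonzero functions among $r^0_\gamma,r^1_\gamma$, which do not involve the guard.

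Finally, choose a rational polytope $Y^0$ that contains all sites in its interior and is invariant under the exchange of $p$ and $q$. Take it so close to the convex hull of the sites that the following holds.
\begin{enumerate}[label=(Y\arabic*),series=props]
    \item\label{Y1} For $(p,q) \in Y^0$, the pattern $p$ satisfies the inequalities of Lemma~\ref{lemma:sites}(a). Its excesses are negative for every long pair that is not the pair $(u_0,u_3)$ of an instance of a rule.
\end{enumerate}
This is possible because these are finitely many strict linear inequalities that hold at all sites. Define
\[
    Y := \bigl\{(p,q) \in Y^0 : \varphi^\gamma_i(p,q) \geq 0 \text{ and } \varphi^\gamma_i(q,p) \geq 0 \text{ for all } \gamma \text{ and } i\bigr\}.
\]
Let $\Omega_\gamma$ be the closed ball of radius $\rho$ around $y^\gamma$ in the maximum norm. We fix first $\rho > 0$ and then $\eta > 0$ so small that the following hold for every $\gamma$.
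\begin{enumerate}[resume*=props]
    \item\label{Y2} On $\Omega_\gamma$, every inequality defining $Y$ is strict, except possibly those of the form $\varphi^\gamma_i(p,q) \geq 0$.
    \item\label{Y3} If the heights given by $p^\gamma$ are changed by at most $2\rho$ each, then in any instance of $\gamma$, all nodes other than the parents lie strictly above the line through $u_0$ and $u_3$.
    \item\label{Y4} If $\varphi^\gamma_i(y) \geq 0$ for all $i$, and $e_1(y),e_2(y) \geq -\eta$, then $y \in \Omega_\gamma$.
\end{enumerate}
Property~\ref{Y2} follows by continuity, and \ref{Y3} follows from Lemma~\ref{lemma:sites}(c) when $\rho < \theta/4$. Under the hypothesis of \ref{Y4}, we have $\sigma(y - \eta E) = \sigma(y) + 5\eta \leq 12\eta$. Thus every $\varphi^\gamma_i(y)$ is $O(\eta)$, and $y$ is within $O(\eta)$ of $y^\gamma + \R G$. Since $e_1$ and $e_2$ have slopes of opposite signs along $G$, the point $y$ is within $O(\eta)$ of $y^\gamma$. The implied constants do not depend on $\eta$, so \ref{Y4} holds for small $\eta$. In particular, $y^\gamma + \eta E \in Y$.

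\section{A Counterexample to Convergence}\label{sec:counterexample}

The polytope $Y$ is now fixed. For the child $w$ of a rule $\gamma$, put
\[
    \kappa^0_w := 4(\Var\mu - c^0_\gamma), \qquad \kappa^1_w := 4(\Var\nu - c^1_\gamma).
\]
By Lemma~\ref{lemma:sites}(d), $\kappa^1$ vanishes except at the first two positions, and $\kappa^0$ vanishes except at the last two. In particular, these numbers depend only on the type of $w$.

Choose $0 < \varepsilon \leq \min\{\rho,\eta/4,1/32\}$ such that the negative excesses in \ref{Y1} are below $-2\varepsilon$ on $Y^0$. Then fix a rational $b \in (0,\frac14)$ with $2b|\kappa^0_u| \leq \varepsilon$ and $2b|\kappa^1_u| \leq \varepsilon$ for all $u$. From now on, implied constants and the meaning of ``small $\delta$'' depend only on the data fixed so far.

Let $1/\delta$ be a large multiple of $12$, and let $N := 5 + 1/\delta$. Halving $\delta$ replaces $N$ by $N'$. For $u \in \UU_N$ at position $j$, define the affine function
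\begin{align}
    g_u(x,y) := (1-x)\bigl[(b+j\delta)^2 + \delta^2\kappa^0_u\bigr] + x\bigl[(b+(N-j)\delta)^2 + \delta^2\kappa^1_u\bigr] + \delta^2 p_u - b^2, \label{eq:g}
\end{align}
and let
\[
    P_\delta := \bigl\{(x,y,z) : 0 \leq x \leq 1,\ y \in Y,\ -1 \leq z \leq g_u(x,y) \text{ for all } u \in \UU_N\bigr\}.
\]
Let $\bar P_\delta$ be the image of $P_\delta$ under the exchange of $p$ and $q$. We write $g'_w$, $w \in \UU_{N'}$, for the functions defining $\bar P_{\delta/2}$. Our aim is to show that $\CC(P_\delta) = \bar P_{\delta/2}$.

For small $\delta$, all $g_u$ are nonnegative on $[0,1] \times Y$. Indeed, $g_u(0,y) = 0$ for the left anchor, and $g_u(0,y) \geq 2b\delta - O(\delta^2)$ for every other node. The case $x=1$ is symmetric.

\subsection{The Feasible Bases}\label{subsec:bases}

Call $u$ \emph{active} at $(x,y)$ if it minimizes $g_u(x,y)$. Put $\lambda := 2b + N\delta$ and $\xi := (\lambda x - b)/\delta$. Up to a term independent of $u$, the quantity $g_u/\delta^2$ equals
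\begin{align}
    f_u + \varepsilon_u - 2\xi\, j(u), \qquad \text{where } \varepsilon_u := (1-x)\kappa^0_u + x\kappa^1_u. \label{eq:active}
\end{align}
If $x > 2b$, then $\xi > b/\delta$. For small $\delta$, the nodes at positions $0$ and $1$ then have larger values than those at position $2$, with or without the terms $\varepsilon_u$. The same holds at the other end when $x < 1-2b$. In these cases we may drop $\varepsilon_u$ for the nodes concerned without changing the active set. After doing so, all $|\varepsilon_u|$ are at most $\varepsilon$. We call the resulting numbers $f_u + \varepsilon_u$ the \emph{adjusted heights}.

\begin{lemma}\label{lemma:active}
Let $\delta$ be small and $(x,y) \in [0,1] \times Y$. Either the positions of the active nodes differ by at most $2$, or all active nodes are parents in one instance of a rule $\gamma$ and $y \in \Omega_\gamma$.
\end{lemma}

\begin{proof}
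Suppose $u$ and $v$ are active and $j(v) \geq j(u)+4$. Choose one node at each position between them. By \eqref{eq:active}, the first increment of the adjusted heights along this sequence is at least $2\xi$, and the last is at most $2\xi$. The bends along the sequence telescope, so their sum is at most $4\varepsilon \leq \frac18$. There are at least three bends. Grouping them in threes and using \ref{Y1}, we see that their sum exceeds $\frac12 - \frac28$. This is a contradiction.

Now suppose $j(v) = j(u)+3$. The inner nodes of block $j(u)$ are on or above the line through the adjusted heights of $u$ and $v$, so $e_1,e_2 \geq -2\varepsilon$. By the choice of $\varepsilon$, the pair $(u,v)$ is the pair $(u_0,u_3)$ of an instance of a rule $\gamma$. Then $y \in \Omega_\gamma$ by \ref{Y4}, and \ref{Y3} shows that only the parents can be active.
\end{proof}

The next lemma shows that every rule is carried out, in every block of its kind.

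\begin{lemma}\label{lemma:generated}
For small $\delta$ and every $w \in \UU_{N'}$, the inequality $z \leq g'_w$ is the Gomory mixed-integer cut of a feasible basis of $P_\delta$.
\end{lemma}

\begin{proof}
Let $w$ be a child of block $j$, with rule $\gamma$. By reflection, we may assume that $\gamma$ is even. Let $B$ consist of the $d-1$ inequalities $\varphi^\gamma_i \geq 0$ and the inequalities $z \leq g_u$ for $u \in \{u_0,u_2,u_3\}$. All of them are tight exactly when $y = y^\gamma + \eta E + \tau G$, $z = g_{u_0}(x,y)$, and
\[
    \tfrac53\tau = \tfrac13(\varepsilon_{u_0} + 2\varepsilon_{u_3}) - \varepsilon_{u_2}, \qquad
    6(\xi - j) + \tau = 9 + p^\gamma_{u_3} - p^\gamma_{u_0} + \varepsilon_{u_3} - \varepsilon_{u_0},
\]
with $\varepsilon_u$ as in \eqref{eq:active}. Each $\varepsilon_u$ is an affine function of $\xi - j$ with bounded constant term and slope $O(\delta)$. For small $\delta$, the system therefore has a unique solution, so $B$ is a basis. Moreover, $\xi - j = O(1)$, and hence $\bar x = (b+\delta\xi)/\lambda \in (0,1)$.

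If a parent is at position $0$ or $1$, then $\bar x \leq 2b$, and symmetrically at the other end. Thus no term $\varepsilon_u$ of a parent is dropped, and each has absolute value at most $\varepsilon$. It follows that $|e_2| = \frac53|\tau| \leq 2\varepsilon$ and $e_1 = \eta - \frac23\tau > 2\varepsilon$. By \ref{Y4} and \ref{Y2}, we have $y \in \Omega_\gamma \cap Y$. The inequality of the guard is satisfied because $e_1 > 2\varepsilon$, and those of all other nodes are satisfied by \ref{Y3}. Hence $B$ is feasible.

Consider
\[
    V^0 := \sum_u \mu_u (g_u - z) + \delta^2 r^0_\gamma, \qquad V^1 := \sum_u \nu_u (g_u - z) + \delta^2 r^1_\gamma.
\]
These are nonnegative combinations of disjoint sets of slacks in $B$. By \eqref{eq:r}, both depend on $(y,z)$ only through the term $\frac14\delta^2 q_w - z$. Their difference is thus a function of $x$ alone, with slope $5\lambda\delta + O(\delta^2) > 0$. So they are the functions of Lemma~\ref{lemma:cut}.

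Let $i := j(w)$ and $\delta' := \delta/2$. Since $\kappa^0$ vanishes on the support of $\mu$, at $x=0$ we get
\[
    V^0 + z = (b + i\delta')^2 + \delta^2(\Var\mu - c^0_\gamma) + \tfrac14\delta^2 q_w - b^2 = g'_w(0,y).
\]
Likewise $\kappa^1$ vanishes on the support of $\nu$, and $(N - \frac{i+5}{2})\delta = (N'-i)\delta'$. Hence $V^1 + z = g'_w(1,y)$ at $x=1$. The cut is therefore $z \leq g'_w$.
\end{proof}

\subsection{One Round of the Closure}\label{subsec:round}

We now show that the remaining feasible bases contribute nothing further.

\begin{proposition}\label{prop:round}
For all small $\delta$ with $1/\delta \in 12\Z$, we have $\CC(P_\delta) = \bar P_{\delta/2}$ and $\CC(\bar P_\delta) = P_{\delta/2}$.
\end{proposition}

\begin{proof}
Since $Y$ is invariant under the exchange of $p$ and $q$, it suffices to prove the first identity. Lemma~\ref{lemma:generated} gives $\CC(P_\delta) \subseteq \bar P_{\delta/2}$. For the converse, we show that $\bar P_{\delta/2}$ satisfies the inequalities $z \leq g_u$ and the cuts of all feasible bases.

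Let $B$ be a feasible basis with $0 < \bar x < 1$. It contains no bound on $x$, so it contains some inequality $z \leq g_u$. As $g_u \geq 0$, it does not contain $z \geq -1$. Because $V^0 - V^1$ involves $x$ but not $z$, we can normalize the functions of Lemma~\ref{lemma:cut} as
\[
    V^0 = \sum_u \mu'_u (g_u - z) + \omega^0(y), \qquad V^1 = \sum_u \nu'_u (g_u - z) + \omega^1(y).
\]
Here $\mu',\nu'$ are probability vectors on the active nodes, and $\omega^0,\omega^1$ are nonnegative combinations of disjoint sets of tight inequalities of $Y$. The cut has the form $z \leq g$, where
\begin{align}
    g(0,y) \geq \sum_u \mu'_u g_u(0,y), \qquad g(1,y) \geq \sum_u \nu'_u g_u(1,y) \qquad \text{for all } y \in Y. \label{eq:sides}
\end{align}
Let $a_0$ and $a_1$ be the mean positions under $\mu'$ and $\nu'$. We claim that there is $\Delta > 0$, independent of $\delta$ and $B$, such that either $g$ is one of the $g'_w$, or
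\begin{align}
    a_1 - a_0 \leq \tfrac52 - \Delta. \label{eq:short}
\end{align}

In the first case of Lemma~\ref{lemma:active}, we have $a_1 - a_0 \leq 2$. In the second case, let the instance of $\gamma$ lie in block $j$, and assume by reflection that $\gamma$ is even. By \ref{Y2}, the functions $\omega^0,\omega^1$ are combinations of the $\varphi^\gamma_i$, so they are constant along $G$. Since $V^0 - V^1$ does not depend on $y$, the vector $(0,-1,1,-1)$ has the same mean under $\mu'$ and $\nu'$. Add half of this vector to the relative positions $(0,1,2,3)$ of the parents. We obtain
\[
    a_1 - a_0 = (\nu' - \mu') \cdot (0,\tfrac12,\tfrac52,\tfrac52) \leq \tfrac52.
\]

If equality holds, then $\mu'$ is supported on $u_0$ and $\nu'$ on $\{u_2,u_3\}$. The condition on the means forces $(\mu',\nu') = (\mu,\nu)$. Then $\omega^0 - \omega^1$ has the same linear part as $\delta^2(r^0_\gamma - r^1_\gamma)$. The $\varphi^\gamma_i$ have independent linear parts, so $\omega^0 = \delta^2r^0_\gamma$ and $\omega^1 = \delta^2r^1_\gamma$. Thus the cut is the one computed in Lemma~\ref{lemma:generated}.

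If the inequality is strict, the gap is bounded away from zero. To see this, note that $\mu' - \nu'$ is determined, up to sign, by the unique linear dependence among the $(y,z)$-parts of the inequalities in $B$. Changing $\delta$ only rescales the multipliers of the $\varphi^\gamma_i$ in this dependence. So $\mu' - \nu'$ depends, up to sign, only on $\gamma$ and on which parents and which $\varphi^\gamma_i$ belong to $B$. There are finitely many possibilities, and the claim follows.

It remains to show that $z \leq g$ is valid for $\bar P_{\delta/2}$ whenever \eqref{eq:sides} and \eqref{eq:short} hold. Taking $\Delta \leq \frac12$, this also covers $g = g_u$, for which $a_0 = a_1$. Let $a$ be the point of $[0,N-\frac52]$ nearest to $\frac12(a_0 + a_1 - \frac52)$. Let $g'$ be a convex combination of functions $g'_w$ at positions $\lfloor 2a \rfloor$ and $\lceil 2a \rceil$, with mean position $2a$.

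If $a = 0$, then $g'$ is the function of the left anchor, and $g'(0,y) = 0 \leq g(0,y)$ on $Y$. If $a > 0$, then $a \leq a_0 - \Delta/2$ by \eqref{eq:short}. By \eqref{eq:g}, \eqref{eq:sides} and Jensen's inequality,
\[
    g(0,y) - g'(0,y) \geq (b + a_0\delta)^2 - (b + a\delta)^2 - O(\delta^2) \geq b\Delta\delta - O(\delta^2) \geq 0
\]
on $Y$, for small $\delta$. Similarly, either $a = N-\frac52$ and $g'(1,y) = 0$, or $a + \frac52 \geq a_1 + \Delta/2$. In both cases $g(1,y) \geq g'(1,y)$ on $Y$. Both functions are affine, so $g \geq g'$ on $[0,1] \times Y$. Since $z \leq g'$ is valid for $\bar P_{\delta/2}$, so is $z \leq g$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{subsec:proof}

Define
\[
    h(x) := \min_{0 \leq t \leq 1} \bigl\{(1-x)(b+t)^2 + x(b+1-t)^2\bigr\} - b^2.
\]
This function is concave, symmetric about $\frac12$, and positive on $(0,1)$. Near $\frac12$ it equals $(1+2b)^2x(1-x) - b^2$. Its maximum is $h(\frac12) = \frac14 + b$. Since $N\delta = 1+5\delta$, equation \eqref{eq:g} gives
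\begin{align}
    \min_{u \in \UU_N} g_u(x,y) = h(x) + O(\delta) \qquad \text{uniformly on } [0,1] \times Y. \label{eq:limit}
\end{align}
Let $P := P_\delta$ for a small $\delta$ with $1/\delta \in 12\Z$.

By Propositions~\ref{prop:half} and~\ref{prop:round}, $\CC^k(P)$ equals $P_{\delta/2^k}$ for even $k$ and $\bar P_{\delta/2^k}$ for odd $k$, however the intermediate polytopes are described. These sets decrease with $k$, so \eqref{eq:limit} gives (b). It also gives $\max_P z = \frac14 + b + O(\delta)$, while $\max_{\CC^k(P)} z \geq \frac14 + b$ for all $k$. Hence (c) holds once $\delta$ is small enough in terms of $\zeta$.

The function $\min_u g_u$ is nonnegative on $[0,1] \times Y$ and vanishes for $x \in \{0,1\}$. Therefore
\[
    P_I = [0,1] \times Y \times [-1,0] = P \cap \{z \leq 0\}.
\]
The functions of the two anchors are positive multiples of $x$ and of $1-x$. Their inequalities, together with any $d$ independent inequalities of $Y$, form a basis with $0 < \bar x < 1$. By Lemma~\ref{lemma:cut}, its cut is $z \leq 0$. This basis is infeasible by (b), which proves (a). \qed

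\section{Concluding Remarks}\label{sec:conclusion}

With one binary variable, the corner closure from all bases is hereditary and gives the mixed-integer hull in one round. The corner closure from feasible bases keeps one of the two inclusions, and it cuts off every fractional vertex in every round. Still, it can converge to a nonpolyhedral set that retains almost the whole integrality gap. In our example the cuts themselves cause the failure. They make the boundary smoother, and a corner relaxation loses its strength as the boundary becomes smooth.

Three questions remain. We have not tried to reduce the dimension, and we do not know the smallest one in which convergence can fail. The example also relies on exact ties among the depths of many cuts, so it is natural to ask whether $\CC^k(P)$ converges to $P_I$ for generic $P$. Finally, our argument needs continuous variables. It does not decide whether the Gomory fractional closure from feasible bases, which \cite{cornuejols2026} show is not hereditary, has finite rank on pure integer programs.

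\end{document}
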